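# How Few Pieces Can a Local Model Have? The Price of Compressible Models in Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A fused penalty $\lambda\|\mathbf Q\mathbf x\|_1$ has been proposed in decentralized online logistic regression to make local models cheap to transmit. We determine how much regret it costs to actually play such models. We assume smooth Lipschitz generalized linear losses, an oblivious adversary, and features and reference points in the unit ball of $\mathbb R^d$. Played models may leave the ball.

For $k\le d/20$ and $\lambda\le\sqrt d/120$, allowing only $k$ constant pieces costs $\Theta(\min\{1/k,\ d/(\lambda^2k^3)\})$ per node and round. For deterministic algorithms it costs $\Theta(\min\{1,\sqrt d/(\lambda k)\})$. Allowing only $k$ distinct values, with $d\ge k^2$, costs $\Theta(k^{-3})$ without the penalty and $\Theta(k^{-3}\log^2k)$ for $1/k\le\lambda\le1/10$. Thus the penalty saves pieces, but it makes distinct values more expensive. We also characterize the best unbiased, $\ell_1$-preserving sparsification for every compact feature set by a Kolmogorov width, up to constant factors in the variance and the sparsity.

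## 1 Introduction

For an online algorithm $A$ run by $n$ nodes, the dynamic regret is

$$\mathcal R_T^A=\sup_{\{\mathbf x_t^*\}}\ \mathbb E\sum_{i=1}^n\sum_{t=1}^T\big(f_{i,t}(\mathbf x_{i,t})-f_{i,t}(\mathbf x_t^*)\big),\tag{1}$$

where the reference points have path length at most $M$. The manuscript *Gossip Online Learning* [GOL, 2019] studies this regret; see also Zhao et al. [2019]. Its first application adds to the logistic loss the penalty

$$\psi(\mathbf x)=\lambda\|\mathbf Q\mathbf x\|_1=\lambda\sum_{j<d}|x_j-x_{j+1}|.$$

The intention is that each model will have few different entries and so be cheap to send. The number of different entries is not bounded there. We ask how small it can be, and whether the penalty is what makes it small.

There are two ways to count. The *pieces* of a vector are its maximal constant intervals, and its *values* are its distinct entries. Take $M=0$ and require regret $O(n\sqrt T)$. Under the assumptions and parameter ranges of Section 6, the following counts are necessary and sufficient in order of magnitude.

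| What is counted | Count |
|---|---|
| Pieces, deterministic algorithms | $\min\{d,\sqrt{dT}/\lambda\}$ |
| Pieces, randomized algorithms | $\min\{d,\sqrt T,(d/\lambda^2)^{1/3}T^{1/6}\}$ |
| Values, randomized, $\lambda=0$, large $d$ | $T^{1/6}$ |
| Values, randomized, fixed $\lambda\in(0,0.1]$, large $d$ | $T^{1/6}\log^{2/3}T$ |

Once $T\ge\lambda^2d$, no deterministic method saves more than a constant fraction of the pieces in the worst case. A random rounding does, because a generalized linear loss sees the rounding error in only one direction. The rounding must control the variance in every direction while preserving the penalty. Theorem 3 solves this problem for arbitrary feature sets.

## 2 Related work

### 2.1 Sparse and compressed online learning

Truncated gradient, dual averaging and composite mirror descent promote sparsity through a penalty [Langford et al., 2009, Xiao, 2010, Duchi et al., 2010]. Bedi et al. [2019] trade dynamic regret against model size for kernels. Yang et al. [2026] obtain nearly optimal decentralized regret with compressed messages, but the played models are unrestricted. The dynamic regret $\Theta(\sqrt{T(1+M)})$ of a single unrestricted learner is known [Zinkevich, 2003, Zhang et al., 2018].

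### 2.2 Sparsification of models

Maurey's sampling argument [Pisier, 1981] gives excess loss $O(V^2/k)$ for a smooth loss, a model of $\ell_1$ norm $V$, and features bounded in $\ell_\infty$. Shalev-Shwartz et al. [2010] study this trade-off and its tightness, and Acharya et al. [2019] use it in distributed learning. For a fixed Hilbert norm, stratification or projection improves the rate [Makovoz, 1996, Siegel and Xu, 2024]. Hayakawa et al. [2022] construct sparse convex combinations for kernel quadrature, and Reis and Rothvoss [2022] obtain sparse approximations through discrepancy theory.

We borrow several tools. Stratification is as in Makovoz [1996], and threshold rounding as in Lovász [1983]. The cube-root allocation of levels goes back to Panter and Dite [1951]. The walk in Theorem 3 follows Beck and Fiala [1981], Deville and Tillé [2004], and Lovett and Meka [2015].

## 3 Notations

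We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\mathbf 1_I$ for the indicator vector of $I$. The restriction of $\mathbf a$ to $I$ is $\mathbf a_I$, and $\sigma(s)=1/(1+e^{-s})$. The constants $c,C$ and those hidden in $\lesssim$, $\gtrsim$, $\asymp$ are absolute.

## 4 Problem formulation

### 4.1 Setup

In round $t$, node $i$ plays an integrable, possibly random model $\mathbf x_{i,t}\in\mathbb R^d$. It then observes the whole function

$$f_{i,t}(\mathbf x)=\varphi_{i,t}(\langle\mathbf a_{i,t},\mathbf x\rangle)+\psi(\mathbf x).$$

Logistic regression has $\varphi_{i,t}(s)=\log(1+e^{-y_{i,t}s})$. The mixing weight $\beta$ of GOL [2019] only rescales $\lambda$ and the regret. The supremum in (1) is over deterministic sequences with $\|\mathbf x_t^*\|\le1$ and $\sum_t\|\mathbf x_{t+1}^*-\mathbf x_t^*\|\le M$.

Let $\mathcal P_k$ be the minimax regret when every played model has at most $k$ pieces. Let $\mathcal P_k^{\rm det}$ be the same quantity for deterministic algorithms. Let $\mathcal V_k$ be the minimax regret when every played model has at most $k$ values.

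### 4.2 Application scenarios

**Publishing a model.** A model with $k$ pieces is described by $k$ numbers and $k-1$ positions.

**Sharing weights.** A model with $k$ values is described by $k$ numbers and $\lceil\log_2k\rceil$ bits per coordinate.

We restrict only the played models, and not the other messages of a protocol. Our lower bounds allow unlimited communication, and our minimax upper bounds use none. The results therefore hold on every network.

## 5 Algorithm

**Algorithm 1** Rounded proximal online gradient, at node $i$.

**Require:** A rounding rule, $\eta=\sqrt{(1+4M)/T}$, and $\mathbf z_1=\mathbf 0$.

For $t=1,\dots,T$:

1. Play a fresh rounding of $\mathbf z_t/\max\{1,\psi(\mathbf z_t)\}$.
2. Observe $f_{i,t}$ and set $\mathbf g_t=\varphi_{i,t}'(\langle\mathbf a_{i,t},\mathbf z_t\rangle)\,\mathbf a_{i,t}$.
3. Set $\mathbf z_{t+1}=\arg\min_{\|\mathbf z\|\le1}\{\langle\mathbf g_t,\mathbf z\rangle+\psi(\mathbf z)+\|\mathbf z-\mathbf z_t\|^2/(2\eta)\}$.

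For pieces we use one of two rules. The first cuts the coordinates into short intervals of small variation, and keeps one rise and one fall in each (Lemma 3). The second samples intervals from the level sets of the model (Lemma 4). For values we use random thresholds on a grid fitted to the model (Lemma 5).

## 6 Theoretical analysis

**Assumption 1.**

- $\|\mathbf a_{i,t}\|\le1$ and $0\le M\le T$.
- Each $\varphi_{i,t}$ is convex, $|\varphi_{i,t}'|\le1$, and $\varphi_{i,t}'$ is 1-Lipschitz.
- The losses may be random, but they are independent of the algorithm's random bits.

### 6.1 Main results

**Theorem 1 (pieces).** *Let $1\le k\le d/20$ and $0\le\lambda\le\sqrt d/120$, and put $\theta=(1+\lambda k/\sqrt d)^{-1}$. Under Assumption 1,*

$$\mathcal P_k\asymp n\sqrt{T(1+M)}+nT\,\frac{\theta^2}{k},\qquad \mathcal P_k^{\rm det}\asymp n\sqrt{T(1+M)}+nT\,\theta .$$

**Theorem 2 (values).** *Under Assumption 1,*

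$$\mathcal V_k\asymp n\sqrt{T(1+M)}+nT\cdot\begin{cases}k^{-3}&\text{if }\lambda=0\text{ and }d\ge2k,\\ k^{-3}\log^2k&\text{if }1/k\le\lambda\le1/10\text{ and }d\ge k^2.\end{cases}$$

The lower bounds on the terms linear in $T$ use only logistic losses. The lower bound $n\sqrt{T(1+M)}$ uses linear losses.

**Corollary 1.** *In the settings of Theorems 1 and 2, let $\rho$ be the randomized price, that is, $\theta^2/k$, $k^{-3}$ or $k^{-3}\log^2k$.*

1. *Any decentralized algorithm whose models lie in the unit ball can be made to obey the restriction, with the same messages and at most $CnT\rho$ additional regret.*
2. *There is a distribution of i.i.d. logistic examples on which every algorithm obeying the restriction has regret at least $cnT\rho$. This holds even if $M=0$ and the distribution is known.*

So rounding preserves any gain from collaboration up to the additive price, and collaboration cannot lower that price.

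We now consider an arbitrary compact feature set $\mathcal F\subset\mathbb R^N$. For a probability measure $\mu$ on $\mathcal F$, regard the coordinates $\phi_j(\mathbf a)=a_j$ as elements of $L_2(\mu)$. Define

$$w_k=\sup_\mu\ \min_{\dim E\le k}\ \max_j\ \operatorname{dist}_{L_2(\mu)}(\phi_j,E),\qquad v_k=\sup_{\|\mathbf z\|_1=1}\ \inf_{\mathbf Z}\ \max_{\mathbf a\in\mathcal F}\operatorname{Var}\langle\mathbf a,\mathbf Z\rangle .$$

The infimum is over random vectors with $\mathbb E\mathbf Z=\mathbf z$, $\|\mathbf Z\|_1=1$ and $\|\mathbf Z\|_0\le k$.

**Theorem 3 (every feature set).** *For every compact $\mathcal F$ and $1\le k\le N$,*

$$v_{3k+1}\le\frac{2w_k^2}{k}\qquad\text{and}\qquad v_k\ge\frac{w_{100k}^2}{12800\,k}.$$

*Moreover, consider losses $\varphi(\langle\mathbf a,\mathbf z\rangle)+\lambda\|\mathbf z\|_1$ with $\mathbf a\in\mathcal F$ and $\varphi'$ 1-Lipschitz, independent of the algorithm's random bits.*

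1. *Any algorithm whose models satisfy $\|\mathbf z\|_1\le V$ can be made $(3k+1)$-sparse with additional regret at most $nTV^2w_k^2/k$.*
2. *Let $m=\lceil26k\ln(eN/k)\rceil$ and $\lambda=0$. For some i.i.d. squared losses, every $k$-sparse algorithm has regret at least $cnTV^2w_m^2/m$ against a fixed model of $\ell_1$ norm $V$.*

### 6.2 Connections with the previous results

Apply Maurey's bound to the jumps of a model with $\psi\le1$. It gives the price $d/(\lambda^2k)$. Stratification with a bound on the Euclidean error gives $d/(\lambda^2k^2)$. Theorem 1 improves this to $d/(\lambda^2k^3)$, and shows that this is optimal for $\sqrt d/\lambda\le k\le d/20$.

Theorem 3 explains the exponent. Suppose models are combinations of atoms in $\mathbb R^d$, features lie in the unit ball, and every atom is within $\delta$ of one $k$-dimensional subspace. Add to that subspace the top $k$ eigenvectors of the second-moment matrix of the features. The remaining eigenvalues are at most $1/k$, so $w_{2k}^2\le\delta^2/k$. Step functions have $\delta^2\le\lceil d/k\rceil$, which gives $v_k\lesssim d/k^3$.

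Maurey's rate corresponds to the trivial bound $w_k\le\max_{\mathcal F}\|\mathbf a\|_\infty$. Theorem 3 identifies the correct replacement for every feature set. Its two bounds on $v_k$ differ only by constants in the variance and the sparsity. In parts 1 and 2, a logarithmic gap in the sparsity remains. Theorem 1 has no such gap for the fused penalty.

## Appendix

Three observations are used throughout. Let $f$ be one of the losses and let $\|\mathbf x\|\le1$.

First, $f(\mathbf 0)\le f(\mathbf x)+1$. Playing $\mathbf 0$ therefore costs at most 1 per round.

Second, the scaling in Algorithm 1 never increases the loss. If $\psi(\mathbf x)>1$, it moves $\mathbf x$ by at most $1-1/\psi(\mathbf x)\le\psi(\mathbf x)-1$, and it lowers the penalty by $\psi(\mathbf x)-1$.

Third, if $\mathbb E\mathbf X=\mathbf x$, smoothness gives

$$\mathbb Ef(\mathbf X)\le f(\mathbf x)+\tfrac12\operatorname{Var}\langle\mathbf a,\mathbf X\rangle+\mathbb E\psi(\mathbf X)-\psi(\mathbf x).\tag{2}$$

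### Proof of Theorem 1

Lemma 1 handles the term $n\sqrt{T(1+M)}$ in both directions. It remains to bound the price.

*Upper bounds.* If $k<6$, then $\theta\asymp1$ and we play $\mathbf 0$. Otherwise let $r=\lfloor k/6\rfloor$. The scaled model satisfies $\|\mathbf x\|\le1$ and $\|\mathbf Q\mathbf x\|_1\le1/\lambda$. By (2), the better of Lemmas 3 and 4 costs at most

$$\min\Big\{\frac1r,\ \frac{2d}{\lambda^2r^3}\Big\}\lesssim\frac{\theta^2}k$$

per round. A deterministic algorithm plays $\mathbf 0$ if $\lambda k\le\sqrt d$. Otherwise it plays any fixed outcome of Lemma 3, at cost at most $\sqrt d/(\lambda r)\lesssim\theta$.

*Lower bounds.* Put

$$b=\Big\lfloor\frac d{20k}\Big\rfloor,\qquad h=1+\Big\lfloor\frac{6\lambda\sqrt d}b\Big\rfloor,\qquad W=2bh,\qquad p=\Big\lfloor\frac{d/W-1}4\Big\rfloor .$$

Then $12\lambda\sqrt d\le W\le2b+12\lambda\sqrt d\le d/5$, and so $p\ge d/(9W)$.

Split the first $(4p+1)W$ coordinates into segments of length $W$. Label them flat, rising, flat, falling, and so on, ending with a flat segment. Split each rising or falling segment into $h$ blocks of length $2b$. The number of blocks is $m=2ph\ge d/(9b)\ge2k$.

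Let $\mathbf u$ start at 0 and change only at the midpoints of blocks. It increases by $1/(h\sqrt d)$ in a rising block and decreases by that amount in a falling block. Its entries lie in $[0,1/\sqrt d]$, so $\|\mathbf u\|\le1$.

Define $s_0,\dots,s_d$ as follows. On a rising segment $\{j_0+1,\dots,j_0+W\}$, put $s_j=-1$ for $j_0\le j\le j_0+W$. On a falling segment put $s_j=1$ likewise. Put $s_0=0$ and $s_j=0$ for $j\ge(4p+1)W$, and interpolate linearly elsewhere.

The vector $\mathbf q=\lambda\mathbf Q^{\rm T}(s_1,\dots,s_{d-1})^{\rm T}$ is a subgradient of $\psi$ at $\mathbf u$. Its entries are $\lambda(s_j-s_{j-1})$, so $\|\mathbf q\|\le2\lambda\sqrt d/W\le1/6$.

For block $l$, let $\mathbf a_l$ equal $1/\sqrt{2b}$ on its first half, $-1/\sqrt{2b}$ on its second half, and 0 elsewhere. These vectors are orthonormal, and

$$\langle\mathbf a_l,\mathbf u\rangle^2=\tau^2:=\frac b{2h^2d}\gtrsim\frac{\theta^2}k .$$

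Here we used $b\ge d/(40k)$ and $h\le240/\theta$.

A vector $\mathbf x$ with at most $k$ pieces is constant on at least $m/2$ blocks. On each of them $\langle\mathbf a_l,\mathbf x\rangle=0$. Lemma 2(a) gives regret $\gtrsim nT\tau^2$. Also $\|\mathbf x-\mathbf u\|\ge\tau\sqrt k\gtrsim\theta$, so Lemma 2(b) gives the deterministic bound. ∎

### Proof of Theorem 2

Again only the price needs to be bounded.

*Case $\lambda=0$.* If $k<4$, play $\mathbf 0$. Otherwise let $r=\lfloor(k-1)/3\rfloor$. Keep the fewer than $r$ entries of magnitude above $r^{-1/2}$. Round every other entry, independently and without bias, to an adjacent multiple of $r^{-3/2}$. This gives at most $3r+1$ values and variance at most $r^{-3}$ in every unit direction. Apply (2).

For the lower bound, let $u_j=j(2k)^{-3/2}$ for $j\le2k$, and $u_j=0$ otherwise. A vector with $k$ values misses at least $k$ of these $2k$ entries by at least $(2k)^{-3/2}/2$. Apply Lemma 2(a) with $\mathbf q=\mathbf 0$ and the first $2k$ coordinate vectors.

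*Case $1/k\le\lambda\le1/10$, upper bound.* Use Lemma 5 and (2) with $\varepsilon=Ck^{-3}\log^2k$, where $C$ is large enough that there are at most $k$ values. If $\varepsilon>1/2$, play $\mathbf 0$.

*Lower bound.* Here $k\ge10$. Let $L=\max\{1,\lfloor\log_{16}k\rfloor\}$, and let $p$ be the smallest even integer with $p\ge4k/L$. Then $p\le5k/L$. Put $H=1/(2\sqrt{pL})$.

For $i=0,\dots,L-1$ in turn, lay down $p$ consecutive blocks of length $4^i$. These use at most $k^2\le d$ coordinates. On block $l\in\{0,\dots,p-1\}$ of scale $i$, let $\mathbf u$ equal $H2^{-i}(2-l/p)$. Let $\mathbf u$ vanish on the remaining coordinates.

The vector $\mathbf u$ is nonincreasing, and $\|\mathbf u\|^2\le4pLH^2=1$. Thus $\mathbf q=\lambda(\mathbf e_1-\mathbf e_d)$ is a subgradient of $\psi$ at $\mathbf u$, with $\|\mathbf q\|\le1/6$. Moreover,

$$\psi(\mathbf x)-\langle\mathbf q,\mathbf x\rangle=2\lambda\sum_j(x_{j+1}-x_j)_+.\tag{3}$$

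In Lemma 2(a), use the normalized indicators of the $pL$ blocks. Put $\tau=H/p\asymp k^{-3/2}\log k$. The step of $\mathbf u$ at scale $i$ is $\Delta_i=2^{-i}\tau$.

Pair up consecutive blocks within each scale. To a pair with heights $\alpha$ and $\alpha-\Delta_i$, attach the open window $(\alpha-\frac32\Delta_i,\ \alpha+\frac12\Delta_i)$. These $pL/2\ge2k$ windows are disjoint. If $\mathbf x$ has at most $k$ values, at least half of the windows contain none of them. Call those windows empty. There are two cases.

Suppose that, for some empty window, both block averages of $\mathbf x$ lie in the window. Then the first block has an entry below the window and the second has an entry above it. So (3) is at least

$$4\lambda\Delta_{L-1}\ge4\tau k^{-5/4}\ge4\tau^2,$$

because $2^{L-1}\le k^{1/4}$ and $\tau\le Lk^{-3/2}\le k^{-5/4}$.

Otherwise each empty window has a block whose average lies outside it. The normalized indicator $\mathbf a$ of that block satisfies $|\langle\mathbf a,\mathbf x-\mathbf u\rangle|\ge2^i\Delta_i/2=\tau/2$. This holds for at least a quarter of all blocks.

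In both cases the expression in Lemma 2(a) is $\gtrsim\tau^2$. ∎

### Proof of Corollary 1

Nodes observe whole loss functions, so they can run the given algorithm unchanged and play scaled, rounded copies of its models. The bounds on the price used only that those models lie in the unit ball. This proves part 1. The distributions from Lemma 2(a) do not depend on the algorithm, which proves part 2. ∎

### Proof of Theorem 3

*Upper bound.* Fix $\mathbf z$ with $\|\mathbf z\|_1=1$. Changing signs of coordinates, assume $\mathbf z\ge0$. First fix $\mu$. Choose $E$ of dimension at most $k$ such that the residuals $r_j=\phi_j-P_E\phi_j$ have norm at most $w_k$, where $P_E$ is the orthogonal projection.

Start a walk at $\mathbf y=k\mathbf z$. Call $j$ *alive* if $0<y_j<1$. Suppose $m\ge2k+2$ coordinates are alive. Consider the vectors $\boldsymbol\omega$ supported on them such that

$$\sum_j\omega_j=0\qquad\text{and}\qquad\sum_j\omega_jP_E\phi_j=0 .$$

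They form a space of dimension at least $m-k-1\ge m/2$. The quadratic form $\|\sum_j\omega_jr_j\|^2$ has trace at most $mw_k^2$ on the alive coordinates. Hence some unit $\boldsymbol\omega$ in this space satisfies

$$\Big\|\sum_j\omega_j\phi_j\Big\|^2=\Big\|\sum_j\omega_jr_j\Big\|^2\le2w_k^2 .$$

Move along $\boldsymbol\omega$ or $-\boldsymbol\omega$ until an alive coordinate reaches 0 or 1. Choose the two probabilities so that the step has mean zero. Repeat until at most $2k+1$ coordinates are alive, which takes at most $N$ steps.

The final vector $\mathbf Y$ is nonnegative, has sum $k$, and has mean $k\mathbf z$. At most $k$ of its entries are at least 1, so $\|\mathbf Y\|_0\le3k+1$. Every coordinate that moves stays in $[0,1]$, and so has variance at most its mean $kz_j$. By orthogonality of martingale increments,

$$\mathbb E\Big\|\sum_j(Y_j-kz_j)\phi_j\Big\|^2\le2w_k^2\,\mathbb E\|\mathbf Y-k\mathbf z\|^2\le2kw_k^2 .$$

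Thus $\mathbf Z=\mathbf Y/k$ satisfies $\int\operatorname{Var}\langle\mathbf a,\mathbf Z\rangle\,d\mu\le2w_k^2/k$.

The admissible laws of $\mathbf Z$ form a convex, weakly compact set, as do the measures $\mu$. The payoff $\int\mathbb E\langle\mathbf a,\mathbf Z-\mathbf z\rangle^2d\mu$ is bilinear and continuous. By the minimax theorem, one law works for all $\mathbf a\in\mathcal F$. This proves the bound on $v_{3k+1}$. The set of valid pairs of $\mathbf z$ and a law is compact, so the law can be chosen measurably in $\mathbf z$. Rescaling and applying the argument for (2) proves part 1.

*Lower bound.* Let $m\ge4k$. We may assume $w_m>0$. Fix $0<\delta<w_m$, and choose $\mu$ whose inner minimum in the definition of $w_m$ exceeds $\delta$.

Choose a set $S$ of $m$ indices maximizing the determinant of the Gram matrix $\Gamma$ of $(\phi_j)_{j\in S}$. This determinant is positive. Each selected $\phi_j$ has distance at least $\delta$ from the span of the others, since otherwise an exchange would increase the determinant. Hence $\operatorname{tr}\Gamma^{-1}\le m/\delta^2$, and at least $m/2$ eigenvalues of $\Gamma$ are at least $\delta^2/2$.

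For a subspace $E$ of dimension at most $k$, consider the quadratic form

$$\boldsymbol\zeta\mapsto\operatorname{dist}^2\Big(\sum_{j\in S}\zeta_j\phi_j,\ E\Big).$$

It differs from $\Gamma$ by a matrix of rank at most $k$. It therefore has at least $p=\lceil m/4\rceil$ eigenvalues of size at least $\delta^2/2$.

Let $\boldsymbol\zeta$ be standard Gaussian. The Chernoff bound gives $\Pr(\chi_p^2\le p/4)\le(e^{3/4}/4)^{p/2}\le e^{-m/13}$. So the form is at least $\delta^2m/32$, except with probability $e^{-m/13}$. Markov's inequality gives $\Pr(\|\boldsymbol\zeta\|_1>2m)\le0.4$.

Now take any family of at most $e^{m/13}/2$ such subspaces. By a union bound, some $\mathbf z=\boldsymbol\zeta/\|\boldsymbol\zeta\|_1$, supported on $S$, satisfies

$$\operatorname{dist}^2\Big(\sum_jz_j\phi_j,\ E\Big)\ge\frac{\delta^2}{128m}\quad\text{for every }E\text{ in the family.}\tag{4}$$

For $v_k$, take $m=100k$ and the spans of $k$ functions indexed by $S$. There are at most $(100e)^k\le e^{m/13}/2$ of these. Any admissible $\mathbf Z$ has $\sum_j\mathbb E|Z_j|=\sum_j|z_j|$ and $\mathbb E|Z_j|\ge|z_j|$, so it is supported on $S$. Thus (4) bounds $\int\operatorname{Var}\langle\mathbf a,\mathbf Z\rangle\,d\mu$ from below. Let $\delta\uparrow w_m$.

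For part 2, use the stated $m$ and the spans of all $k$-subsets of the $N$ functions. There are at most $(eN/k)^k\le e^{m/26}\le e^{m/13}/2$ of these. Draw $\mathbf a\sim\mu$ and use the loss $\frac12\langle\mathbf a,\cdot-V\mathbf z\rangle^2$. The model $V\mathbf z$ has zero loss. By (4), every $k$-sparse model has expected loss at least $V^2\delta^2/(256m)$. ∎

**Lemma 1.** *The points $\mathbf z_t$ of Algorithm 1 have regret at most $\sqrt{T(1+4M)}$ per node. Every algorithm has worst-case regret $\gtrsim n\sqrt{T(1+M)}$.*

*Proof.* These are standard arguments. Optimality of $\mathbf z_{t+1}$ and $\|\mathbf g_t\|\le1$ give

$$\langle\mathbf g_t,\mathbf z_t-\mathbf x_t^*\rangle+\psi(\mathbf z_{t+1})-\psi(\mathbf x_t^*)\le\frac\eta2+\frac{\|\mathbf x_t^*-\mathbf z_t\|^2-\|\mathbf x_t^*-\mathbf z_{t+1}\|^2}{2\eta}.$$

Sum over $t$. Use $\psi(\mathbf z_1)=0$, and the fact that squared distance is 4-Lipschitz in each argument on the unit ball. The regret is at most $\eta T/2+(1+4M)/(2\eta)$.

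For the lower bound, give every node the loss $\epsilon_t\langle\mathbf 1,\mathbf x\rangle/\sqrt d+\psi(\mathbf x)$, with independent random signs $\epsilon_t$. The expected loss of the algorithm is nonnegative. Split time into $J=\lfloor M/2\rfloor+1\le T$ nearly equal epochs. In each epoch use the better of the reference points $\pm\mathbf 1/\sqrt d$, which have no penalty. Khintchine's inequality gives expected regret $\gtrsim n\sqrt{TJ}$. Some fixed sign sequence does as well. ∎

**Lemma 2.** *Let $\|\mathbf u\|\le1$, $\mathbf q\in\partial\psi(\mathbf u)$ and $\|\mathbf q\|\le1/6$. Suppose all played models lie in a set $\mathcal S$.*

*(a) For any unit vectors $\mathbf a_1,\dots,\mathbf a_m$, there are i.i.d. logistic examples on which the regret against $\mathbf u$ is at least*

$$nT\inf_{\mathbf x\in\mathcal S}\Big[\psi(\mathbf x)-\langle\mathbf q,\mathbf x\rangle+\frac1{150m}\sum_{l=1}^m\min\{1,\langle\mathbf a_l,\mathbf x-\mathbf u\rangle^2\}\Big].$$

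*Here $\psi(\mathbf x)-\langle\mathbf q,\mathbf x\rangle\ge0$.*

*(b) Every deterministic algorithm has regret at least $nT\operatorname{dist}(\mathbf u,\mathcal S)/12$ on some sequence of logistic examples.*

*Proof.* Since $\psi$ is a seminorm, $\psi(\mathbf u)=\langle\mathbf q,\mathbf u\rangle$ and $\psi(\mathbf x)\ge\langle\mathbf q,\mathbf x\rangle$. If the label is 1 with probability $\pi$, the expected logistic loss at prediction $s$ is $\log(1+e^s)-\pi s$.

With probability $2/3$, present the feature $\mathbf a_0=\mathbf q/\|\mathbf q\|$, or $\mathbf a_0=\mathbf 0$ if $\mathbf q=\mathbf 0$. Give it the label probability

$$\pi=\sigma(\langle\mathbf a_0,\mathbf u\rangle)+\tfrac32\|\mathbf q\|\le\sigma(1)+\tfrac14<1.$$

By convexity, this branch contributes at least $-\langle\mathbf q,\mathbf x-\mathbf u\rangle$ to the expected excess loss of $\mathbf x$ over $\mathbf u$. Together with the penalty, it contributes at least $\psi(\mathbf x)-\langle\mathbf q,\mathbf x\rangle$.

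For (a), with the remaining probability present a uniformly chosen $\mathbf a_l$, with $\pi=\sigma(\langle\mathbf a_l,\mathbf u\rangle)$. The excess loss is a Bernoulli relative entropy. By Pinsker's inequality and $\sigma'\ge1/10$ on $[-2,2]$, it is at least $\min\{1,\langle\mathbf a_l,\mathbf x-\mathbf u\rangle^2\}/50$. Each example is independent of the model played on it, so the bounds add up over nodes and rounds.

For (b), with the remaining probability present $(\mathbf x-\mathbf u)/\|\mathbf x-\mathbf u\|$ with label $-1$, where $\mathbf x$ is the node's current model. The excess loss is at least $\sigma(-1)\|\mathbf x-\mathbf u\|\ge\|\mathbf x-\mathbf u\|/4$. The algorithm is deterministic, so fixing the adversary's coins gives a fixed sequence with at least the average regret. ∎

**Lemma 3.** *Let $1\le r\le d$ and $V=\|\mathbf Q\mathbf x\|_1$. There is a random $\mathbf X$ with at most $6r$ pieces and mean $\mathbf x$ such that*

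$$\|\mathbf Q\mathbf X\|_1\le V,\qquad\|\mathbf X-\mathbf x\|\le\frac{\sqrt d\,V}r,\qquad\operatorname{Var}\langle\mathbf a,\mathbf X\rangle\le\frac{2dV^2}{r^3}\|\mathbf a\|^2\quad\text{for all }\mathbf a.$$

*Proof.* Partition the coordinates into at most $r$ intervals of length at most $\lceil d/r\rceil$. Partition them also into at most $r$ intervals of internal variation at most $V/r$, by grouping according to the cumulative variation. The common refinement has fewer than $2r$ intervals.

In one such interval $I$, let $P$ and $D$ be the total rise and the total fall. Choose one rising edge and one falling edge, each with probability proportional to its size. Start from the first entry of $\mathbf x$ on $I$. Jump by $P$ at the chosen rising edge and by $-D$ at the chosen falling edge. Omit a jump whose total is zero.

This is unbiased, has at most three pieces, and preserves both end entries. It does not increase the variation. Each entry changes by at most $P+D\le V/r$. Treat the intervals independently. Then

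$$\operatorname{Var}\langle\mathbf a,\mathbf X\rangle\le\sum_I\|\mathbf a_I\|^2\,|I|\,(V/r)^2\le\frac{2dV^2}{r^3}\|\mathbf a\|^2 .\qquad∎$$

**Lemma 4.** *For $r\ge1$ there is a random $\mathbf X$ with at most $2r+1$ pieces and mean $\mathbf x$ such that $\mathbb E\psi(\mathbf X)\le\psi(\mathbf x)$ and $\operatorname{Var}\langle\mathbf a,\mathbf X\rangle\le\|\mathbf x\|^2\|\mathbf a\|^2/r$ for all $\mathbf a$.*

*Proof.* Assume $\mathbf x\ne\mathbf 0$. For $s>0$, split the sets $\{j:x_j\ge s\}$ and $\{j:x_j\le-s\}$ into maximal intervals. Integrating over $s$ gives a finite decomposition $\mathbf x=\sum_Ic_I\mathbf 1_I$ with

$$\sum_{I\ni j}|c_I|=|x_j|\qquad\text{and}\qquad\psi(\mathbf x)=\sum_I|c_I|\,\psi(\mathbf 1_I).$$

The numbers $\pi_I=|c_I|\sum_{j\in I}|x_j|/\|\mathbf x\|^2$ sum to one. Let $\mathbf X$ be the average of $r$ independent copies of $c_I\mathbf 1_I/\pi_I$, with $I\sim\pi$. The claims on the pieces, the mean and the penalty follow. By Cauchy–Schwarz,

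$$\operatorname{Var}\langle\mathbf a,\mathbf X\rangle\le\frac{\|\mathbf x\|^2}r\sum_I|c_I|\frac{(\sum_{j\in I}a_j)^2}{\sum_{j\in I}|x_j|}\le\frac{\|\mathbf x\|^2}r\sum_I|c_I|\sum_{j\in I}\frac{a_j^2}{|x_j|}\le\frac{\|\mathbf x\|^2\|\mathbf a\|^2}r.\qquad∎$$

**Lemma 5.** *Let $\|\mathbf x\|\le1$ and $0<\varepsilon\le1/2$. There is a random $\mathbf X$ with mean $\mathbf x$ and at most $C\varepsilon^{-1/3}\log^{2/3}(1/\varepsilon)$ values such that*

$$\mathbb E\|\mathbf Q\mathbf X\|_1\le\|\mathbf Q\mathbf x\|_1+4\varepsilon,\qquad\operatorname{Var}\langle\mathbf a,\mathbf X\rangle\le6\varepsilon\|\mathbf a\|^2\quad\text{for all }\mathbf a.$$

*Proof.* The variations of the positive and negative parts of $\mathbf x$ add up to that of $\mathbf x$. We round these parts independently. It therefore suffices to treat $\mathbf x\ge0$, with $2\varepsilon$ and $3\varepsilon$ in place of $4\varepsilon$ and $6\varepsilon$. Let $h_0$ be the largest power of two not exceeding $\varepsilon^2$.

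*The grid.* There are $L\lesssim\log(1/\varepsilon)$ dyadic bands $(h,2h]$ between $h_0$ and 1. Let $n_h$ be the number of entries in a band, so that $\sum_hn_hh^2\le1$. Put

$$p_h=\max\big\{1,\ \lceil(n_hh^2/\varepsilon)^{1/3}\rceil\big\}.$$

The grid contains $h_0$ and, in each band, $p_h$ equally spaced points ending at $2h$. In each nonempty band it also contains every $\lceil n_h/p_h\rceil$-th entry in sorted order. By Hölder's inequality, the bands contribute at most $2\sum_hp_h\le2L+2L^{2/3}\varepsilon^{-1/3}$ points.

An open gap between consecutive grid points has width $\Delta\le h/p_h$ and contains $n'\le n_h/p_h$ entries. Hence $\Delta^2n'\le\varepsilon$.

*The upper layers.* For each gap $(s,s+\Delta)$, draw an independent uniform threshold $U$ in it. Replace the layer $\min\{(\mathbf x-s)_+,\Delta\}$ by $\Delta\,\mathbf 1_{\{j:\,x_j>U\}}$. This preserves the mean and the expected variation of the layer.

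The error is supported on the $n'$ entries in the gap, and is at most $\Delta$ on each. Different gaps have disjoint supports. These layers therefore contribute variance at most $\varepsilon\|\mathbf a\|^2$ in total.

*The bottom layer.* Let $\mathbf y=\min\{\mathbf x,h_0\}$, $\nu=\varepsilon/h_0$ and $S_j=y_1+\dots+y_j$. Draw $U_0$ uniformly from $[0,\nu]$. Cut between coordinates $j$ and $j+1$ if $(S_{j-1}+U_0,\ S_j+U_0]$ contains a multiple of $\nu$. This has probability $y_j/\nu$. Each resulting interval $I$ has $\sum_{j\in I}y_j\le\nu+h_0\le2\nu$.

In each interval draw an independent uniform $U_I\in[0,h_0]$, and put $Y_j=h_0\mathbf 1\{y_j>U_I\}$. Given the cuts, $\mathbf Y$ has mean $\mathbf y$, and

$$\operatorname{Var}\langle\mathbf a,\mathbf Y\rangle\le\sum_I\|\mathbf a_I\|^2\,h_0\sum_{j\in I}y_j\le2\varepsilon\|\mathbf a\|^2 .$$

An uncut edge keeps its expected variation. A cut edge has expected variation at most $y_j+y_{j+1}\le|y_j-y_{j+1}|+2y_j$. The expected total increase is at most $2\sum_jy_j^2/\nu\le2h_0/\varepsilon\le2\varepsilon$.

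Let $\mathbf X$ be the sum of all the rounded layers. Almost surely, each of its entries is 0 or a grid point. The variations of the original layers sum to $\|\mathbf Q\mathbf x\|_1$, and the rounded layers are independent. Both bounds follow. ∎
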